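\documentclass[10pt,conference,compsocconf]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ch}{Ch}

\begin{document}

\title{The Cost of Exact Virtual Ensembles in Gossip Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In gossip learning, one averaged linear model stands for a voting ensemble of exponential size.
The correspondence is exact for Adaline, but only heuristic for the support vector machine solver Pegasos.
We ask whether a different learner, a different merge operation or a longer message could make it exact while still finding large margin classifiers.
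We show that this takes exponential communication, and we determine the order of the exponent.
If some hyperplane has hinge loss at most $\delta$ at margin $\gamma$, then reaching a small constant error with an exact virtual ensemble costs
$\exp(\Theta(\gamma^{-1/2}+1/(\gamma\log(1/\delta))))$
numbers per node, for a wide range of dimensions.
The inexact Pegasos protocol has polynomial cost.
For small constant $\delta$, Adaline on a suitable feature map attains the bound.
The main ingredient is a lower bound for learning from arbitrary expectations of the data that are known with infinite precision.
\end{abstract}

\begin{IEEEkeywords}
gossip learning; model averaging; ensembles; margin; moment matching; lower bounds
\end{IEEEkeywords}

\section{Introduction}

When each node of a peer-to-peer network holds one private record, learning has to proceed by moving models.
In the gossip learning framework of Orm\'andi, Heged\H{u}s and Jelasity~\cite{ohj}, a node merges two models that it has received, updates the result on its record, and forwards it.

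The framework is modeled on an ideal protocol in which a message is a set of models.
Merging unites two sets, an update is applied to every member, and prediction is by voting.
These sets double in each cycle, so they cannot be sent.
It is shown in~\cite{ohj} that for the Adaline rule the average of the set can be sent instead, with no effect on the weighted vote.
For Pegasos~\cite{pegasos} the identity fails.
In particular, merging before the update (MU) and after it (UM) give different algorithms.

It is natural to try to repair this.
A message could carry higher moments of the ensemble, the merge could be nonlinear, or the hinge loss could be replaced by a more convenient one.
Our question is how much communication such a repair needs, if the learner is to remain accurate on data that is nearly separable with margin $\gamma$.
The answer is governed by
\begin{equation}\label{eq:kappa}
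\kappa=\frac1{\sqrt\gamma}+\frac1{\gamma\log(1/\delta)},
\end{equation}
where $\delta\in[0,1/2]$ bounds the hinge loss of the best hyperplane.
The second term is zero when $\delta=0$.

We make three contributions.
(1)~We prove that any $e^{c\kappa}$ real statistics have \emph{exactly} the same means on some two such data sets that disagree on almost all labels.
(2)~We deduce that every accurate exact virtual ensemble has cost $e^{\Omega(\kappa)}$.
Thus the difference between MU and UM is necessary for efficient learning.
(3)~We give exact schemes of cost $de^{O(\kappa)}$ in dimension $d$.
Hence the optimal cost is $e^{\Theta(\kappa)}$ whenever $C\kappa\le d\le e^{\kappa}$.

Section~\ref{sec:model} defines exactness, and Section~\ref{sec:related} reviews earlier work and the tools we use.
Section~\ref{sec:idea} reduces the question to one about moments.
The bounds are proved in Section~\ref{sec:cost}, and their assumptions are examined in Section~\ref{sec:disc}.
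We conclude in Section~\ref{sec:concl}.

\section{Exact Virtual Ensembles}\label{sec:model}

Let $B$ be the unit ball of $\R^d$.
An example is a pair $e=(x,y)\in B\times\{-1,1\}$, and a \emph{data set} is a finitely supported probability distribution $P$ on examples.
We write $P\in\DD(\gamma,\delta)$ if some $w^\star\in B$ satisfies
\begin{equation}\label{eq:class}
\E_P\max\{0,1-y\ip{w^\star}{x}/\gamma\}\le\delta .
\end{equation}
For $\delta=0$ this is separability with margin $\gamma$.

A \emph{learner} with $T$ cycles has arbitrary sets of models $W_0,\dots,W_T$, an initial model $w_0\in W_0$, and update maps $U_t(\cdot,e):W_{t-1}\to W_t$.
It also has an arbitrary family of \emph{ballots} $b_c:W_T\to\R$.
We assume only that the ballots of a trained model are Borel functions of each example used in training it.

An \emph{ensemble} of age $t$ is a finitely supported probability measure on $W_t$.
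Two ensembles are merged by averaging the measures, and an ensemble is updated by updating each member.
The \emph{tallies} of an ensemble $\mu$ of age $T$ are the numbers $\int b_c\,d\mu$.
An arbitrary rule turns the tallies into a classifier.
In a \emph{label vote} there is a ballot $b_x$ for each point $x$, and the prediction is the sign of its tally.
The weighted vote of~\cite{ohj} is the case $b_x(w)=\ip wx$, and majority voting is the case $b_x(w)=\sgn\ip wx$.

We call the learner \emph{exact with message length $m$} if there are maps $S_t$ from the ensembles of age $t$ to $\R^m$ such that:
\begin{enumerate}
\item the message of a merged or updated ensemble is determined by the input messages and the example;
\item $S_T(\mu)$ determines the tallies of $\mu$;
\item on any fixed finite list of models, $S_t$ is continuous in the weights.
\end{enumerate}
The last condition prevents packing a whole ensemble into the digits of one number.
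Adaline is exact, with $S_t$ the mean.
The \emph{cost} of a scheme is $mT$, the number of reals a node sends.

We consider a large synchronous network with uniform sampling.
The ensemble at a node in cycle $t$ is obtained by merging two independent copies of the ensemble of cycle $t-1$, and updating on a fresh example from $P$.
Every member is then trained on independent examples, which is all that the lower bound uses.
The expected tallies equal $\E\, b_c(w_T)$ for a single run $w_0,\dots,w_T$.
We call the classifier they define the \emph{limit classifier}.
It is the aggregated predictor that bagging approximates~\cite{breiman}, and it corresponds to the baseline {\sc wb1} of~\cite{ohj} with infinitely many nodes.
For label votes we also bound the expected hinge loss of the actual tally at a node.

\section{Background and Related Work}\label{sec:related}

\paragraph{Merging}
Later work on gossip learning has developed other merge rules, for example~\cite{danner}.
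Our notion of exactness is close to mergeable summaries~\cite{mergeable} and algebraic classifiers~\cite{izbicki}, which summarize sets of data.
Here the message summarizes a set of models that are still being trained.
We know of no earlier lower bound for this problem.

\paragraph{Learning from expectations}
Compressive learning~\cite{gribonval} studies what can be learned from a fixed list of generalized moments.
The closest lower bound is that of Dagan and Feldman~\cite{df}.
For each $r<1$, and in dimension of order $\gamma^{-2-2r/5}$, they show that learning with margin $\gamma$ needs $\exp(c\gamma^{-2r/5})$ non-adaptive statistical queries of tolerance $\exp(-c\gamma^{-2r/5})$.
We use their idea of matching moments on a line and hiding the true label in one of two blocks of coordinates.

Their theorem concerns bounded queries with perturbed answers, so it does not apply to exact schemes.
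Theorem~\ref{thm:moments} allows unbounded statistics and zero tolerance.
It also has the optimal exponent, as a function of both $\gamma$ and $\delta$, and needs dimension only $O(\kappa)$.
Their result, on the other hand, covers randomized queries and a vanishing advantage over guessing.
Daniely, Linial and Shalev-Shwartz~\cite{dls} used spherical harmonics and polynomial inequalities to limit a different class of learners, those that minimize a convex loss over a feature space.

\paragraph{Polynomial features}
Our constructions build on the polynomial kernels of~\cite{sss}, which give an exponent of order $1/\gamma$ up to logarithms, and on the use of Chebyshev polynomials of degree $O(\gamma^{-1/2})$ in~\cite{ks}.
We interpolate between these two regimes.

\paragraph{Classical tools}
Let $p$ have degree at most $j$, and let $|p|\le1$ on an interval $I$ of length $\ell$.
We use three inequalities~\cite{be}.
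By Chebyshev's, $|p(u)|\le\exp(2j\sqrt{s/\ell})$ for real $u$ at distance $s$ from $I$.
By Markov's, $|p'|\le2j^2/\ell$ on $I$.
By Bernstein's, if $I=[-R,R]$ then $|p(\zeta)|\le e^{j|\zeta|/R}$ for all complex $\zeta$.

We also use the Richter--Tchakaloff theorem~\cite{bt}.
Given a finite positive measure and finitely many integrable functions, some finitely supported positive measure gives them the same integrals.
Its atoms can be chosen in any set of full measure.

For a signed measure $\sigma=\sigma^+-\sigma^-$, we write $|\sigma|=\sigma^++\sigma^-$ and denote the mass of $|\sigma|$ by $\|\sigma\|$.
The unit mass at $u$ is $[u]$.

\section{Exactness and Linearity: the Basic Idea}\label{sec:idea}

The definition permits nonlinear messages and merges.
We first show that an exact learner is nevertheless linear in suitable coordinates.
The argument adapts the rank construction for weighted automata~\cite{cp}.

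\begin{lemma}\label{lem:linear}
For an exact learner there are at most $T(m+1)^2$ Borel functions of one example whose means under $P$ determine all expected tallies.
If $W_t$, $U_t$ and $S_t$ do not depend on $t$, then $(m+1)^2$ functions suffice.
\end{lemma}

\begin{proof}
Let $V_t$ be the space of functions on $W_t$ spanned by the constant $1$ and all the functions
\[
w\mapsto b_c\bigl(U_T(\cdots U_{t+1}(w,e_{t+1})\cdots,e_T)\bigr).
\]
By conditions 1 and 2, $S_t(\mu)$ determines $\int f\,d\mu$ for every $f\in V_t$.
Suppose that $\dim V_t\ge m+2$.
Then there are $m+2$ functions in $V_t$ and $m+2$ models whose matrix of values is invertible.
So $S_t$ is injective on the ensembles supported on these models.
This gives a continuous injection of an $(m+1)$-dimensional simplex into $\R^m$, contrary to invariance of domain.
Hence $\dim V_t\le m+1$.

Let $\mathbf f_t$ be a column vector listing a basis of $V_t$.
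Composition with $U_t(\cdot,e)$ maps $V_t$ into $V_{t-1}$, so
\[
\mathbf f_t(U_t(w,e))=A_t(e)\,\mathbf f_{t-1}(w)
\]
for a matrix $A_t(e)$.
Evaluating at models whose vectors $\mathbf f_{t-1}(w)$ form a basis shows that $A_t$ is Borel.
By independence,
\[
\E\,\mathbf f_T(w_T)=(\E_PA_T)\cdots(\E_PA_1)\,\mathbf f_0(w_0).
\]
Every ballot lies in $V_T$, so the entries of the matrices $A_t$ are the required functions.
If nothing depends on $t$, apply the argument to the single space generated by update sequences of all lengths.
\end{proof}

For Pegasos on $\R^d$, the threshold $y\ip wx<1$ in the update makes $V_{T-1}$ infinite dimensional.
So no finite message represents its ensemble, and an exact scheme has to use another learner.

As a baseline, we record what inexact averaging achieves, using the standard argument of~\cite{rss}.
Run the MU version of Pegasos with regularization $\lambda$ and step size $1/(\lambda t)$.
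Let $w^\circ$ minimize the regularized hinge loss, and let $a_t$ be the expected squared distance of a node's model from $w^\circ$.
Models have norm at most $1/\lambda$, so subgradients have norm at most $2$.
Averaging does not increase the expected squared distance, so strong convexity gives
\[
a_t\le(1-2/t)a_{t-1}+4/(\lambda t)^2\qquad(t\ge2).
\]
By induction, $a_T\le4/(\lambda^2T)$.
On $\DD(\gamma,\delta)$ the expected hinge loss is therefore at most $\delta+\lambda/(2\gamma^2)+2/(\lambda\sqrt T)$.
With $\lambda=\varepsilon\gamma^2$, loss $\delta+\varepsilon$ is reached at cost $O(d\varepsilon^{-4}\gamma^{-4})$.

\section{The Cost of Exactness}\label{sec:cost}

By Lemma~\ref{lem:linear}, we need two data sets with opposite labels on which given statistics agree.
We first match polynomials of one variable.
A random rotation then matches arbitrary statistics approximately.
Finally we cancel the remaining difference, using only examples that respect both margins.

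\subsection{Matching Moments on a Line}

Put $\beta=2\gamma$, $h(u)=\max\{0,1-u/\beta\}$ and $L=\log(1/\delta)\in[\log2,\infty]$.

\begin{lemma}\label{lem:line}
For each $\eta\in(0,1/2]$ there is $c_1\in(0,1)$ with the following property.
If $\gamma\le1/16$ and $1\le k\le c_1\kappa$, there is a signed measure $\sigma$ on $[-1/4,1/4]$ with
\[
\|\sigma\|\le\eta,\qquad \int h\,d|\sigma|\le\delta\eta,
\]
and $\int p\,d\sigma=p(\beta)-p(-\beta)$ whenever $\deg p\le k$.
\end{lemma}

\begin{proof}
By the Hahn--Banach and Riesz theorems, it suffices to prove $|p(\beta)-p(-\beta)|\le\eta$ for one of the following two classes of polynomials of degree at most $k$:
\begin{itemize}
\item[(a)] those with $|p|\le1$ on $[\beta,1/4]$;
\item[(b)] those with $|p|\le1+h/\delta$ on $[-1/4,1/4]$.
\end{itemize}
We start with a general estimate.
Suppose that $\deg q\le j$ and $|q|\le1$ on $[\beta,\rho]$, where $\rho\ge\max\{2,j^2\}\beta$.
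Chebyshev's inequality gives $|q|\le e^4$ on $[-\beta,\rho]$, and Markov's then gives
\begin{equation}\label{eq:jump}
|q(\beta)-q(-\beta)|\le4e^4j^2\beta/\rho .
\end{equation}

We will choose $\Lambda\ge5$ large in terms of $\eta$, and then $c_1$ small in terms of both.
If $L^2\ge1/(8\Lambda\gamma)$, then $\kappa\le(1+\sqrt{8\Lambda})\gamma^{-1/2}$.
So $k^2\beta$ is as small as we wish, and~\eqref{eq:jump} with $\rho=1/4$ settles class (a).

Otherwise put $\rho=\Lambda\beta L^2\in[2\beta,1/4]$.
Now $\kappa\le2/(\gamma L)$, so $k\beta\le4c_1/L$.
Take $p$ in class (b), and write $p(u)=p(0)+up_1(u)$.
Then $|p(0)|\le2/\delta$, and $|p_1(u)|\le5/(\delta\beta)$ for $\beta\le|u|\le1/4$.

Let $Y$ be the maximum of $|p_1|$ on $[-1/4,1/4]$.
Bernstein's inequality gives $|p_1(\zeta)|\le Ye^{4k|\zeta|}$.
Since $\beta\le1/k$, Cauchy's estimate gives $|p_1'|\le e^8kY$ on $[-\beta,\beta]$.
Thus $Y\le5/(\delta\beta)+e^8k\beta Y$, and so $Y\le10/(\delta\beta)$ for small $c_1$.
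Also $8k\rho\le32c_1\Lambda L\le L$.
On the disc $|\zeta|\le2\rho$ we obtain
\[
|p(\zeta)|\le22(\rho/\beta)e^{L+8k\rho}\le22\Lambda e^{3L}.
\]

Let $q$ be the Taylor polynomial of $p$ at $0$ of degree
\[
j=\lceil\log_2(88\Lambda e^{3L}/\eta)\rceil=O(L\log(\Lambda/\eta)).
\]
By Cauchy's estimates, $|p-q|\le\eta/4$ on $[-\rho,\rho]$.
In particular $|q|\le2$ on $[\beta,\rho]$.
Moreover, $j^2\beta/\rho=O(\log^2(\Lambda/\eta)/\Lambda)$, with an absolute constant.
For large $\Lambda$, applying~\eqref{eq:jump} to $q/2$ gives $|q(\beta)-q(-\beta)|\le\eta/2$.
This settles class (b).
\end{proof}

\subsection{Matching Arbitrary Statistics}

Let $n=\lfloor d/2\rfloor$ and $Z=\mathbb S^{n-1}\times\mathbb S^{n-1}\subset\R^d$.
We write $dz$ for the uniform probability measure on $Z$, and $|Z'|$ for the measure of a subset.
Let $\Sigma^a_s$ be the uniform distribution on $\{v\in\mathbb S^{n-1}:\ip av=s\}$.
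For $\alpha=(a,b)\in Z$ and a signed measure $\pi$ on $[-1/4,1/4]^2$, define
\[
\pi^\alpha=\int\Sigma^a_s\otimes\Sigma^b_t\,d\pi(s,t).
\]
The average of $\pi^\alpha$ over uniform $\alpha$ is $\pi(1)\,dz$, where $\pi(1)$ is the total signed mass.

Averaging over $\Sigma^a_s$, viewed as an operator that produces a function of $a$, multiplies spherical harmonics of degree $j$ by the normalized Gegenbauer polynomial
\[
g_j(s)=\E\bigl(s+\mathrm i\sqrt{1-s^2}\,X\bigr)^j .
\]
Here $X$ is a coordinate of a uniform point of $\mathbb S^{n-2}$, and $g_j$ has degree $j$~\cite{ah}.
We call $\pi$ \emph{$k$-flat} if $\int g_i(s)g_j(t)\,d\pi=0$ for all $i,j\le k$ other than $i=j=0$.

\begin{lemma}\label{lem:sphere}
Let $k\ge1$, $\beta\le10^{-4}$ and $n\ge C_0k$, where $C_0$ is a large absolute constant.
If $\pi$ is $k$-flat and $F$ is a bounded Borel map from $Z$ to a Euclidean space, then
\begin{equation}\label{eq:flat}
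\E_\alpha\Bigl\|\int F\,d\pi^\alpha-\pi(1)\!\int F\,dz\Bigr\|^2
\le\frac{\|\pi\|^2}{4^{k}}\sup\|F\|^2 .
\end{equation}
Moreover, there is a $k$-flat $\nu$ supported on $[\beta,1/4]^2$ with $\nu(1)=1$ and $\|\nu\|\le4\cdot2^{k/4}$.
\end{lemma}

\begin{proof}
A coordinate of a uniform point of $\mathbb S^{N-1}$ exceeds $u$ in absolute value with probability at most $2e^{-Nu^2/2}$.
For $|s|\le1/4$ and $j>k$, splitting at $X^2=3/16$ gives
\[
|g_j(s)|\le2^{-j}+2e^{-3(n-1)/32}\le2^{-k}.
\]
Also $|g_j(s)|\le1$ for all $j$.
Expand $F$ in products of spherical harmonics.
Integration against $\pi^\alpha$ multiplies each nonconstant component by a number of absolute value at most $\|\pi\|2^{-k}$.
Parseval's identity gives~\eqref{eq:flat}.

Let $X'$ be a coordinate of a uniform point of $\mathbb S^{n-1}$.
If $\deg p\le k$ and $|p|\le1$ on $[\beta,1/4]$, Chebyshev's inequality gives
\[
|\E\, p(X')|\le\E\, e^{6k\sqrt{|X'|+\beta}}\le2^{k/8}+2e^{7k-10^{-8}n/2},
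\]
where we split at $|X'|=10^{-4}$.
This is at most $2\cdot2^{k/8}$.
By Hahn--Banach, the functional $p\mapsto\E\, p(X')$ is represented in degrees up to $k$ by a signed measure $\nu_1$ on $[\beta,1/4]$ of at most this norm.
Since $\E\, g_j(X')=0$ for $j\ge1$, we can take $\nu=\nu_1\otimes\nu_1$.
\end{proof}

The statistics may be unbounded, or concentrated on tiny sets.
To apply~\eqref{eq:flat} we use a version for measures of the leverage score reweighting of Cohen et al.~\cite{cohen}.

\begin{lemma}\label{lem:weight}
Let $V$ be a space of Borel functions on $Z$ with $\dim V\le M$, and let $K>0$.
There is a Borel $\omega:Z\to[0,1]$ with $|\{\omega<1\}|\le2M/K$ such that each $f\in V$ is bounded on $\{\omega>0\}$ and satisfies
\begin{equation}\label{eq:lev}
\omega(z)f(z)^2\le K\int\omega f^2\,dz\quad\text{for all }z\in Z.
\end{equation}
\end{lemma}

\begin{proof}
A basis of $V$ is bounded outside some set of measure at most $M/K$.
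Replace all functions by zero on that set, and set $\omega=0$ there at the end.
We may thus assume that $V$ consists of bounded functions.

Starting from $\omega_0=1$, define
\begin{align*}
\ell_j(z)&=\sup\Bigl\{f(z)^2:f\in V,\ \int\omega_jf^2\,dz\le1\Bigr\},\\
\omega_{j+1}&=\min\{1,K/\ell_j\}.
\end{align*}
By induction, $\omega_j$ decreases and $\ell_j$ increases with $j$.
If $\omega_j>0$ almost everywhere, then almost everywhere $\ell_j$ is the sum of the squares of an orthonormal basis of $V$ in $L^2(\omega_jdz)$.
Hence $\omega_{j+1}>0$ almost everywhere, and $\int\omega_j\ell_j\,dz\le M$.

Where $0<\omega_j<1$, we have $\omega_j\ell_j\ge\omega_j\ell_{j-1}=K$.
Therefore $|\{\omega_j<1\}|\le M/K$, and the same holds for $\omega=\lim\omega_j$.
Finally, $\omega f^2\le\omega_{j+1}f^2\le K\int\omega_jf^2\,dz$ everywhere.
Letting $j\to\infty$ gives~\eqref{eq:lev}.
\end{proof}

\begin{theorem}[Exact moments]\label{thm:moments}
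For every $\varepsilon\in(0,1)$ there are $c,C,\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$, $\delta\in[0,1/2]$ and $d\ge C\kappa$.
Given at most $e^{c\kappa}$ real Borel functions $\phi_i$ of an example, there are $P_0,P_1\in\DD(\gamma,\delta)$ with $\E_{P_0}\phi_i=\E_{P_1}\phi_i$ for all $i$, and
\begin{equation}\label{eq:overlap}
\sum_{x,y}\min\{P_0(x,y),P_1(x,-y)\}\ge1-\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Put $\eta=\varepsilon/3$ and $k=\lfloor c_1\kappa\rfloor$, with $c_1$ from Lemma~\ref{lem:line}.
By the choice of $\gamma_0$ and $C$, we may assume that $k$ is large and that Lemma~\ref{lem:sphere} applies.

For $z\in Z$, let $D_z$ be the uniform distribution on the examples $(z/2,1)$ and $(-z/2,-1)$.
Note that $D_{-z}$ is $D_z$ with its labels reversed.
Let $V$ be spanned by $1$ and the functions $z\mapsto\E_{D_z}\phi_i$.
With $c=c_1/10$ we have $\dim V\le2^{k/4}$.

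\emph{Normalization.}
Apply Lemma~\ref{lem:weight} with $K=2^{k/2}$.
The symmetric set $Z_1=\{z:\omega(z)=\omega(-z)=1\}$ has measure at least $1-4\cdot2^{-k/4}$.
Let the vector $\Phi$ list an orthonormal basis of $V$ in $L^2(\omega\,dz)$.
By~\eqref{eq:lev}, a function of norm zero vanishes wherever $\omega>0$.
So on that set every $f\in V$ is a fixed linear combination of the entries of $\Phi$.
Taking $f=\ip{\Phi(z)}{\Phi}$ in~\eqref{eq:lev} gives $\omega\|\Phi\|^2\le K$.

\emph{Approximate matching.}
With $\sigma$ from Lemma~\ref{lem:line}, define the positive measures
\begin{align*}
\pi_0&=[\beta]\otimes[-\beta]+[\beta]\otimes\sigma^++\sigma^-\otimes[\beta],\\
\pi_1&=[-\beta]\otimes[\beta]+[\beta]\otimes\sigma^-+\sigma^+\otimes[\beta].
\end{align*}
Each has mass at most $1+\eta$.
The measure $\tau=\sigma-[\beta]+[-\beta]$ annihilates polynomials of degree at most $k$, and $\pi_0-\pi_1=[\beta]\otimes\tau-\tau\otimes[\beta]$.
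So $\pi_0-\pi_1$ is $k$-flat and has total mass zero.
With $\nu$ from Lemma~\ref{lem:sphere}, put
\[
\Delta=\int\omega\Phi\,d(\pi_0-\pi_1)^\alpha,\qquad
\Gamma=\int\omega\Phi\Phi^{\top}d\nu^\alpha .
\]
Applying~\eqref{eq:flat}, with the Frobenius norm for matrices, gives
\[
\E_\alpha\|\Delta\|^2\le16\cdot2^{-3k/2},\quad
\E_\alpha\|\Gamma-I\|^2\le16\cdot2^{-k/2}.
\]
Let $\Theta$ be the restriction of $\Sigma^a_\beta\otimes\Sigma^b_{-\beta}$ to $Z_1$.
Its expected mass is $|Z_1|$.
Since $k$ is large, we can fix $\alpha=(a,b)$ such that
\[
\|\Delta\|\le2^{-k/2},\qquad\Gamma\succeq I/2,\qquad\|\Theta\|\ge1-\eta .
\]

\emph{Exact matching.}
The positive measure $\mu=\omega\,|\nu|^\alpha$ lives on points $(z',z'')$ with $\ip a{z'}\ge\beta$ and $\ip b{z''}\ge\beta$.
Since $|\nu|\ge\nu$, its Gram matrix $\Gamma_+=\int\Phi\Phi^\top d\mu$ satisfies $\Gamma_+\succeq\Gamma\succeq I/2$.
Define the signed measure $\chi=\ip{\Gamma_+^{-1}\Delta}{\Phi}\,\mu$.
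Then $\int\Phi\,d\chi=\Delta$, and by Cauchy--Schwarz,
\[
\|\chi\|^2\le\|\nu\|\,\Delta^\top\Gamma_+^{-1}\Delta\le8\cdot2^{-3k/4}\le\eta^2 .
\]
Set
\[
Q_0=\omega\pi_0^\alpha+\chi^-,\qquad Q_1=\omega\pi_1^\alpha+\chi^+ .
\]
These positive measures live on $\{\omega>0\}$ and give $\Phi$ the same integral.
Hence they agree on all of $V$.
In particular they have the same mass $q$, and $1-\eta\le q\le1+2\eta$.

\emph{Margins and labels.}
The loss in~\eqref{eq:class} of the vector $(a,0)$ on $D_z$ is $h(\ip a{z'})$.
Its integral under $Q_0$ is at most $\int h\,d\sigma^-\le\delta\eta\le\delta q$, because the other parts of $Q_0$ have $\ip a{z'}\ge\beta$.
Likewise, the loss of $(0,b)$ has integral at most $\delta q$ under $Q_1$.
Furthermore, $Q_0\ge\Theta$ and $Q_1\ge\check\Theta$, where $\check\Theta$ is the image of $\Theta$ under $z\mapsto-z$.

By Richter--Tchakaloff, replace $\Theta$, $Q_0-\Theta$ and $Q_1-\check\Theta$ by finitely supported measures.
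In doing so, preserve the integrals of $V$ and of the two losses, and for $\Theta$ also those of their reflections.
Reassemble $Q_0$ and $Q_1$, and put $P_i=q^{-1}\int D_z\,dQ_i(z)$.
These data sets lie in $\DD(\gamma,\delta)$ and give each statistic the same mean.
The sum in~\eqref{eq:overlap} is at least $\|\Theta\|/q\ge1-3\eta$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Cost of exactness]\label{thm:lower}
Let the parameters be as in Theorem~\ref{thm:moments}, and consider an exact learner with $T(m+1)^2\le e^{c\kappa}$.
On some data set in $\DD(\gamma,\delta)$, its limit classifier has error at least $(1-\varepsilon)/2$.
If it uses a label vote, then on some such data set the tally at a node has expected hinge loss at least $1-\varepsilon$.
If the learner and its messages do not depend on age, the condition $(m+1)^2\le e^{c\kappa}$ suffices, for every $T$.
\end{theorem}

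\begin{proof}
By Lemma~\ref{lem:linear} and Theorem~\ref{thm:moments}, there are $P_0$ and $P_1$ that satisfy~\eqref{eq:overlap} and have the same expected tallies.
They have the same limit classifier, and by~\eqref{eq:overlap} its two errors sum to at least $1-\varepsilon$.

For a label vote, let $v(x)$ be the common expected tally.
By Jensen's inequality, the expected hinge loss at $(x,y)$ is at least $\max\{0,1-yv(x)\}$.
The values for $y=1$ and $y=-1$ sum to at least $2$.
So the losses on $P_0$ and $P_1$ sum to at least $2(1-\varepsilon)$.
\end{proof}

Random guessing has error $1/2$ and the zero model has hinge loss $1$.
Below the threshold, an exact scheme therefore learns almost nothing in the worst case.
This includes every attempt to make the two orders of~\cite{ohj} agree.

\begin{corollary}
Suppose that models are vectors in $\R^m$, merging is averaging, ballots are linear, and updates are Borel.
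If MU and UM give the same result for every example and every pair of models of equal age, then Theorem~\ref{thm:lower} applies.
\end{corollary}

\begin{proof}
The hypothesis says that $U_t(\cdot,e)$ preserves midpoints.
A Borel map with this property is affine.
So the learner is exact, with $S_t$ the mean.
\end{proof}

\subsection{Matching Constructions}

Both of our constructions use the following compressed polynomial kernel.

\begin{lemma}\label{lem:features}
Let $\deg p\le k$ and $|p|\le Y$ on $[-1,1]$, where $k,Y\ge1$.
Let $A=4^kY$ and $\xi\in(0,1)$.
There are Borel maps $F,G:B\to\R^m$ of finite range, with $m=O(d(A/\xi)^3)$ and $\|F\|,\|G\|\le2\sqrt A$, such that
\[
|\ip{F(w)}{G(x)}-p(\ip wx)|\le\xi\quad\text{for all }w,x\in B.
\]
\end{lemma}

\begin{proof}
By Bernstein's inequality on the unit circle and Parseval's identity, the coefficients of $p$ satisfy $\sum|p_j|\le\sqrt{k+1}\,e^kY\le A$.
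The vectors $\bigoplus_j\sgn(p_j)\sqrt{|p_j|}\,w^{\otimes j}$ and $\bigoplus_j\sqrt{|p_j|}\,x^{\otimes j}$ have norm at most $\sqrt A$ and inner product $p(\ip wx)$.

Round $w$ and $x$ to a net in $B$ of mesh $\xi/(4kA)$ and size at most $(12kA/\xi)^d$.
This changes the inner product by at most $\xi/2$.
By the Johnson--Lindenstrauss lemma~\cite{jl}, $N$ vectors of norm at most $1$ can be mapped to dimension $O(u^{-2}\log N)$ with all inner products, including squared norms, preserved up to $u$.
Apply it, after scaling, to the vectors of the net points with $u=\xi/(2A)$.
\end{proof}

Let $\Ch_j$ be the Chebyshev polynomial of degree $j$.
For odd $D$, define
\[
r_D(u)=\frac{\int_0^u(\Ch_D(v)/v)^2\,dv}{\int_0^1(\Ch_D(v)/v)^2\,dv}.
\]
This polynomial is odd and increasing, has degree $2D-1$, and satisfies $r_D(1)=1$.
Since $|\Ch_D(v)|=|\sin(D\arcsin v)|$, the integrand is at most $\min\{D^2,v^{-2}\}$ on $[0,1]$ and at least $4D^2/\pi^2$ on $[0,1/D]$.
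Hence
\begin{equation}\label{eq:ramp}
r_D(\gamma/2)\ge D\gamma/10\quad\text{if }D\le2/\gamma .
\end{equation}

\begin{theorem}[Optimal exact schemes]\label{thm:upper}
For every $\varepsilon\in(0,1)$ there are $C,\delta_0>0$ such that, for all $d$, $\gamma\le1/2$ and $\delta\le\delta_0$, there exist:
\begin{itemize}
\item[(a)] an exact learner with $m\le de^{C\kappa}$ and $T\le C\kappa$;
\item[(b)] an Adaline learner on a fixed feature map, with weighted voting, $m\le de^{C/\gamma}$ and $T\le e^{C/\gamma}$.
\end{itemize}
For each of them, on every data set in $\DD(\gamma,\delta)$, the error of the limit classifier and the expected error at a node are at most $\varepsilon$.
In (b), so is the expected hinge loss.
\end{theorem}

\begin{proof}
Implicit constants may depend on $\varepsilon$.
By~\eqref{eq:class}, we have $y\ip{w^\star}{x}\ge\gamma/2$ outside a set of probability at most $2\delta$.

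(a) Put $\ell=\log(4/\sqrt\varepsilon)$.
Let $D$ be the least positive odd integer with $D\ge640\ell^2/(\gamma L^2)$.
For small $\delta_0$ we have $D\le2/\gamma$.
Put $\rho=D\gamma/10\le1/5$ and $J=\lceil\ell/\sqrt\rho\,\rceil$, so that $J\le L/8+1$.
Define
\[
p(u)=\left(\frac{\Ch_J(1+\rho-r_D(u))}{\Ch_J(1+\rho)}\right)^2 .
\]
Then $0\le p\le25^J$ on $[-1,1]$, and $p\ge1$ on $[-1,0]$.
Since $\Ch_J(1+\rho)\ge e^{J\sqrt\rho}/2$, inequality~\eqref{eq:ramp} gives $p\le\varepsilon/4$ on $[\gamma/2,1]$.
For $\delta>0$ we have $25^J\le25\delta^{-1/2}$.
So for small $\delta_0$,
\[
\E_P\,p(y\ip{w^\star}x)\le\varepsilon/4+50\sqrt\delta\le\varepsilon/2 .
\]
The degree of $p$ is at most $4JD=O(\sqrt{D/\gamma})=O(\kappa)$.
Apply Lemma~\ref{lem:features} with $\xi=\varepsilon/8$, noting that $A=e^{O(\kappa)}$.

The first update sets the model to $s=G(yx)$, and later updates leave it unchanged.
There is one ballot $\ip{F(w)}s$ for each candidate hyperplane $w\in B$, and a candidate $\hat w$ with the lowest tally is elected.
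This learner is exact, with $S_t$ the mean.
For the limit classifier, the error is at most
\[
\E_P\,p(y\ip{\hat w}x)\le\varepsilon/2+2\xi=3\varepsilon/4 .
\]
The message at a node is the mean of $2^{T-1}$ independent copies of $G(yx)$.
The expected largest deviation of a tally is therefore at most $4A\cdot2^{-(T-1)/2}$.
This is at most $\varepsilon/8$ for some $T=O(\kappa)$, and it then adds at most $\varepsilon/4$ to the expected error.

(b) Let $D$ be the least odd integer with $D\ge1/\gamma$, and put $\xi=\varepsilon/4$.
Fix a polynomial that is bounded by $1$ on $[-1,1]$ and is within $\xi$ of $\sgn v$ for $1/10\le|v|\le1$.
Its composition $p$ with $r_D$ has degree $O(1/\gamma)$.
Apply Lemma~\ref{lem:features}, and write $R(v)=\E_P(y-\ip v{G(x)})^2$.
By~\eqref{eq:ramp}, the vector $v^\star=F(w^\star)$ has $R(v^\star)\le4\xi^2+18\delta$.

Run Adaline on the features $G(x)$, from zero, with rate $\theta=\xi/(4A)$:
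\[
v\leftarrow v+\theta\,(y-\ip v{G(x)})\,G(x).
\]
Let $v_t$ be the message at a node.
Its mean $\bar v_t$ follows gradient descent on the convex, $4A$-smooth function $R/2$.
So $R(\bar v_t)\le R(0)=1$, and $R(\bar v_T)\le R(v^\star)+4A/(\theta T)$.

Merging halves the total variance $s_t=\E\|v_t-\bar v_t\|^2$, and $I-\theta GG^\top$ is a contraction.
Hence $s_t\le s_{t-1}/2+4A\theta^2$, which gives $s_t\le8A\theta^2$.
It follows that
\[
\E\, R(v_T)\le R(\bar v_T)+4As_T\le6\xi^2+18\delta+\frac{16A^2}{\xi T}.
\]
This is at most $\varepsilon^2$ for small $\delta_0$ and some $T=e^{O(1/\gamma)}$.
The error and the hinge loss of any $v$ are at most $\sqrt{R(v)}$, which completes the proof.
\end{proof}

For constant $\delta>0$ we have $\kappa=\Theta(1/\gamma)$.
In that case the exact scheme already described in~\cite{ohj} is optimal on the right features, up to the constant in the exponent.

\section{Discussion of the Assumptions}\label{sec:disc}

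Two examples show why the lower bound has its present form.
Both start from an $n$-step learner with a finite set of linear models $W$ that rounds examples to a finite set, such as Pegasos in fixed precision.
Both reproduce its expected output $\E\, w_n$.

\paragraph{The number of cycles}
If updates depend on age, the factor $T$ cannot be dropped.
Let a model be $(v,a)\in\R^d\times\R$, initially $(0,1)$.
Go through all sequences of $n$ rounded examples.
For each sequence, spend $n$ cycles multiplying $a$ by the indicator that the current example matches the next entry.
Then add to $v$ the output of the learner on that sequence, multiplied by $a$, and reset $a$ to $1$.
All updates are affine, and in the end $\E\, v=\E\, w_n$.
So $d+1$ numbers suffice for the limit classifier, given exponentially many cycles.

\paragraph{Repeated merging}
Like the Adaline identity, our definition applies to every ensemble, including those formed by several merges in a row.
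This matters.
Suppose that merges and updates strictly alternate, and that nodes have private coins.
Let a model be a pair $(w,a)$, initially $(w_0,1)$.
A node guesses $g\in W$ uniformly and updates
\[
(w,a)\mapsto\bigl(g,\ a\,|W|\,\mathbf 1\{U_t(w,e)=g\}\bigr).
\]
After an update all members share $g$, so $g$ and the mean of $a$ form a sufficient message.
After $n$ cycles, replace each member by the vector $aw$, and from then on only average.
We have $\E(aw)=\E\, w_n$ and $\E\, a^2=|W|^n$, and each further cycle halves the variance.
Thus $n\log_2|W|$ further cycles cancel the factor $|W|^n$.
This restricted form of exactness has polynomial cost, but it works by giving almost every member weight zero.

\paragraph{Randomness}
Under our definition, private coins with finitely many values do not help, since one can average $A_t(e)$ over the coin in Lemma~\ref{lem:linear}.
If all nodes share a random seed, Theorem~\ref{thm:lower} holds for each value of the seed, with a data set that may depend on that value.
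We make no claim for data chosen independently of the seed, where linear sketches can be used to draw samples~\cite{mw}.

\section{Conclusions}\label{sec:concl}

We determined, up to the constant in the exponent, the communication needed to learn large margin classifiers with an exact virtual ensemble.
The exponent is of order $\gamma^{-1/2}$ for separable data and $1/\gamma$ for a small constant hinge loss, and~\eqref{eq:kappa} describes the transition between them.
Averaged Pegasos needs only polynomial communication, so its departure from the ideal ensemble cannot be repaired cheaply.

Our optimal scheme for vanishing $\delta$ votes on hyperplanes.
For votes on labels and separable data, we have shown only that the exponent lies between the orders $\gamma^{-1/2}$ and $1/\gamma$, and we leave its value open.

\end{document}
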